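# Near-Tight Smoothed Lower Bounds for Safe Zeroth-Order Optimization with Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random perturbation of a non-convex black-box problem with Lipschitz gradients makes an $\eta$-KKT pair easier to find. The perturbation may be nonlinear and may have any distribution that does not depend on the nominal problem. Suppose that $\eta$ is small, that the perturbation has $C^{1,1}$ size at most $1/\log(1/\eta)$, and that the dimension $d$ is at least a constant times $\log^6(1/\eta)$. We prove that, up to logarithmic factors, every randomized zeroth-order algorithm needs $d/\eta^2$ samples on the perturbed version of some nominal problem. An algorithm that reads all derivatives at polynomially many points per iteration still needs $1/\eta^2$ iterations, up to logarithmic factors. Both bounds allow infeasible samples. With high probability, the perturbed problem has only one KKT point, a nondegenerate global minimizer. A classical safe method matches both bounds up to logarithmic factors, under a uniform constraint qualification that our problems satisfy. For perturbations of small constant size we obtain a lower bound of $\exp(\Omega(d^{1/4}))$ queries. Hence the smoothed complexity is not polynomial in $d$ and $\log(1/\eta)$.

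## 1 Introduction

When a controller or a set point is tuned on a physical plant, each evaluation of the cost and the constraints is an experiment. The experiments should be few, and none should violate a constraint. Safe black-box methods meet the second requirement with confidence sets [2], logarithmic barriers [3] or primal-dual updates [4].

Guo, Jiang, Ferrari-Trecate and Kamgarpour [1] proposed the method SZO-QQ, which optimizes over quadratic inner approximations of the feasible set. They assume Lipschitz gradients and a limit point that is a strict local minimizer, with linearly independent active gradients (LICQ) and bounded multipliers. For small $\eta$, SZO-QQ then returns an $\eta$-KKT pair after $O(d/\eta^2)$ iterations and $O(d^2/\eta^2)$ samples. In [1, Section 5] they contrast this with the $O(\log(1/\eta))$ iterations of an interior point method. They ask whether the gap is caused by the missing derivatives or by a loose analysis.

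There are reasons to hope for a logarithmic bound on typical problems. For sufficiently smooth programs, almost every linear tilt of the objective and shift of the constraints makes all local minimizers nondegenerate [5]. Smoothed analysis [6] turns statements of this kind into complexity bounds. An adversary chooses a nominal problem, and the algorithm is run on a small random perturbation of it. Polynomial smoothed bounds are known for the simplex method [6], for local max-cut on complete graphs [7] and for the Burer–Monteiro method [8]. Cortild and Cartis [9] study continuous problems perturbed by a random quadratic, which makes a convex objective strongly convex.

The lower bounds we know for stationary points concern the worst case. Carmon, Duchi, Hinder and Sidford [10] prove that $\Omega(\eta^{-2})$ queries are needed even when all derivatives are available. Their dimension is polynomial in $1/\eta$, so their result is compatible with a bound polynomial in $d$ and $\log(1/\eta)$. Worst-case bounds that include the dimension factor for function values appear in [11, 12]. Bounds polynomial in $1/\eta$ are also known in dimension two [13, 14, 15], but in a fixed dimension a random tilt makes interior stationary points easy to find (Proposition 4).

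A smoothed lower bound faces a basic obstacle. Every point $x$ becomes stationary after the tilt $-\nabla f_0(x)$, and hard functions have small gradients along the path that an algorithm follows. Hardness therefore cannot be expected to survive all small perturbations. It has to survive most of them, although they are far larger than the gradients that create the difficulty.

*Contributions:*

(a) We construct a random nominal problem that, with high probability, remains hard under any one fixed perturbation of small size $\sigma$. If $\eta\le\sigma^2/5$ and $d\ge C\sigma^{-2}\log^4(d/\eta)$, an algorithm with all derivatives needs $\Omega((\sigma^2/\eta)^{2-C\sigma})$ iterations of polynomially many queries. A zeroth-order algorithm needs $\Omega(\sigma^2d/\log^2(d/\eta))$ times as many samples (Theorem 2).

(b) For $\sigma\le1/\log(1/\eta)$, small $\eta$ and $d\ge C'\log^6(1/\eta)$, this gives the smoothed lower bounds $\widetilde\Omega(1/\eta^2)$ and $\widetilde\Omega(d/\eta^2)$. For a small constant $\sigma$, it gives $\exp(\Omega(d^{1/4}))$ queries at accuracy $\eta=\exp(-\Theta(d^{1/4}))$ (Corollary 1).

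(c) With high probability, the perturbed problems satisfy the assumptions of [1] with explicit constants (Theorem 1). The first two bounds in (b) are attained, up to logarithmic factors, by a safe method on a class containing these problems (Proposition 3).

Several tools are borrowed. Chains of hidden random directions come from [10, 16], and random periodic features from [17]. Exact function values are treated as adaptive linear measurements in [11]. Our use of checkpoints on a binary tree is reminiscent of [18]. The new ingredients are a multiscale chain with only logarithmically many variables in use at any point, and a proof that its features react to a force in the same way under every fixed perturbation (Proposition 1).

*Notations:* The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\mathcal B_r(x)$ is a closed ball. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$. Logarithms are natural unless a base is shown. The notation $\widetilde\Omega$ hides powers of $\log(d/\eta)$.

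## 2 Problem Formulation

Consider the problem

$$\min_{x\in\mathbb R^d} f_0(x)\quad\text{subject to}\quad x\in\Omega:=\{x: f_i(x)\le0,\ 1\le i\le m\},\tag{1}$$

with continuously differentiable functions. We use the accuracy criterion of [1].

**Definition 1.** A pair $(x,\lambda)\in\Omega\times\mathbb R^m_{\ge0}$ is an *$\eta$-KKT pair* if

$$\Big\|\nabla f_0(x)+\sum_{i=1}^m\lambda^{(i)}\nabla f_i(x)\Big\|\le\eta,\qquad |\lambda^{(i)}f_i(x)|\le\eta\quad(1\le i\le m).$$

We call (1) *regular* if it satisfies the next three assumptions. The numerical values only fix a normalization.

**Assumption 1.** We have $\Omega\subset\mathcal B_2(0)$, and every $f_i$ and $\nabla f_i$ is $3$-Lipschitz on $\mathcal B_2(0)$.

**Assumption 2.** We have $f_i(0)\le-1/4$ for $i\ge1$.

**Assumption 3.** For each $x\in\Omega$, every convex combination of the gradients $\nabla f_i(x)$ with $i\ge1$ and $f_i(x)>-1/4$ has norm at least $1/4$.

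Assumption 3 is a uniform Mangasarian–Fromovitz condition, as in [3]. For the lower bounds, one constraint suffices.

**Definition 2.** A *perturbation of size at most $\sigma$* is a pair $p=(p_0,p_1)$ of differentiable functions on $\mathbb R^d$ such that $|p_i(0)|\le\sigma$, $\|\nabla p_i(0)\|\le\sigma$, and $\nabla p_i$ is $\sigma$-Lipschitz. Given a *nominal objective* $\bar f_0$, the *perturbed problem* is (1) with $m=1$ and

$$f_0=\bar f_0+p_0,\qquad f_1(x)=\tfrac12(\|x\|^2-1)+p_1(x).\tag{2}$$

**Remark 1.** Definition 2 covers linear tilts, constraint shifts and quadratic terms, as well as perturbations with infinitely many parameters. Unbounded distributions are handled by conditioning. For example, a tilt $a^\top x$ with $a\sim\mathcal N(0,\frac{\sigma^2}{4d}\mathbf I_d)$ has size at most $\sigma$ with probability at least $1-e^{-d/2}$.

We consider two kinds of randomized algorithms.

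- A *zeroth-order algorithm* chooses points one at a time and observes exact function values.
- A *derivative algorithm* chooses at most $Q$ points per iteration and observes the value and all derivatives of $\bar f_0$ at these points.

Both kinds are told the perturbation, may query anywhere in $\mathbb R^d$, and have unlimited computing power. The lower bounds therefore apply in particular to safe algorithms.

## 3 Construction of the Nominal Problem

The nominal objective has the form $2\sigma\|x\|^2-h(z(x))$. Here $h$ is a deterministic reward and $z(x)$ is a vector of random features.

### 3.1 A reward on a binary tree

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define

$$\chi_-(t)=1-\chi(t-2),\qquad \chi_+(t)=\chi(t-4),\qquad A(t)=\int_{-\infty}^t\big(\chi(s-1)-\chi(s-6)\big)\,ds.$$

Then $0\le A\le5$ and $0\le A'\le1$. Moreover, $A=0$ on $(-\infty,1]$, $A'=1$ on $[2,6]$, and $A$ is concave on $[2,\infty)$.

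Let $J\ge1$, and let $V$ be the set of binary words of length at most $J$. It has $N=2^{J+1}-1$ elements, called nodes. The empty word $\varnothing$ is the root. A node $v$ has *height* $J-|v|$. It is a leaf if its height is $0$, and otherwise it has the children $v0$ and $v1$. For $\kappa\in(0,1/2]$ and $U_0>0$, put

$$q=\frac2{1-\kappa},\qquad U_j=U_0q^j,\qquad w_j=\frac{\kappa U_j}{10},\qquad E_j=U_j-5w_j.$$

For a node $v$ of height $j$ we write $U_v=U_j$, and likewise for other quantities indexed by height.

For $z\in\mathbb R^V$, define recursively

$$H_v=w_vA(z_v)+\big(1-\chi_-(z_v)\big)E_v+\chi_-(z_v)S_v,\tag{3}$$

$$S_v=\begin{cases}w_vA(z_v+4),& v\text{ a leaf},\\[2pt] H_{v0}+\chi_+(z_{v0})\big[H_{v1}+\chi_+(z_{v1})\,w_vA(z_v+4)\big],&\text{otherwise}.\end{cases}\tag{4}$$

The reward is $h(z)=H_\varnothing$.

One may read $v$ as a task that is complete when $z_v>5$. The subtasks $v0$ and $v1$ are completed in this order, and only then does the term $w_vA(z_v+4)$ push $z_v$ upwards. As $z_v$ rises, the reward of the subtree is replaced by the constant $E_v$, and the variables of the subtree are released.

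A *branch* consists of the root and the children of the nodes on one root-to-leaf path. It has $2J+1$ nodes, at most two of each height.

**Lemma 1.** *Every $z\in\mathbb R^V$ has a neighborhood on which $h$ depends only on the variables of one branch. There is an absolute constant $C_0\ge1$ such that, everywhere,*

$$0\le\partial_vh\le C_0U_v,\qquad|\partial_u\partial_vh|\le C_0\min\{U_u,U_v\}.$$

List the nodes as $v_1,\dots,v_N$ in post-order: the subtree of $v0$ comes first, then the subtree of $v1$, then $v$. Thus $v_N=\varnothing$. Let $z^{\le t}$ be obtained from $z$ by setting $z_{v_s}=0$ for all $s>t$.

**Lemma 2.**

1. *If $z_{v_s}<1$ for all $s\ge t$, then $h(z)=h(z^{\le t})$.*
2. *If $z_v\ge-2+8\,\partial_vh(z)/w_v$ for all $v\in V$, then $z_\varnothing>5$.*

Point 1 says that the tasks are revealed one at a time. Point 2 says that if every variable yields to the force acting on it, then the last task is complete. Both lemmas are proved in Appendix A.

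### 3.2 Random periodic features

Put $C_1=10\cdot64\cdot1536\,C_0$, and let $C\ge4C_1$ be a sufficiently large absolute constant. Until the end of Theorem 2 we assume

$$0<\sigma\le\frac1C,\qquad 0<\eta\le\frac{\sigma^2}5,\qquad d\ge\frac{C\ell^4}{\sigma^2},\qquad\text{where }\ell:=\log\frac d\eta.\tag{5}$$

Take $\kappa=C_1\sigma$, and let $J$ be the largest integer with $q^{J/2}\le2\sigma^2/(5\eta)$. Then $J\ge1$. Set

$$\rho_j=\sigma q^{(j-J)/2},\qquad U_j=\frac{\rho_j^2}{64C_0}.$$

These choices give

$$\rho_J=\sigma,\qquad w_j=1536\,\sigma\rho_j^2,\qquad 5\eta\le2\sigma\rho_0.\tag{6}$$

Choose disjoint sets of coordinates $I_0,\dots,I_J$, each of size $n=\lfloor d/(J+1)\rfloor$. Put $\tau=\sigma\sqrt{n/\ell}$ and $\omega_j=\tau/(2\rho_j)$, and define the unit vectors

$$\varphi_j(x)=\frac1{\sqrt n}\big(\cos(\omega_jx^{(i)}),\ \sin(\omega_jx^{(i)})\big)_{i\in I_j}\in\mathbb R^{2n}.$$

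For each node $v$, draw an independent standard Gaussian vector $g_v\in\mathbb R^{2n}$, made of the pairs $g_{v,i}\in\mathbb R^2$. Define

$$z_v(x)=\frac{g_v^\top\varphi_v(x)}\tau,\qquad\Phi(x)=h(z(x)),\qquad\bar f_0(x)=2\sigma\|x\|^2-\Phi(x).\tag{7}$$

Let $\mathcal G$ be the event that $\|g_v\|\le2\sqrt n$ and $\|g_{v,i}\|\le4\sqrt\ell$ for all $v$ and $i$. Finally, put

$$D=\frac{\sigma^2d}{\ell^2},\qquad K=\frac1{13}\Big(\frac{\sigma^2}\eta\Big)^{2-C\sigma}.$$

**Lemma 3.** *We have $K+1\le N\le\eta^{-2}$, $J+1\le3\ell$, $D/6\le\tau^2\le\sigma^2n$ and $\Pr(\mathcal G)\ge1/2$. On $\mathcal G$, for all $x$ and $v$,*

$$\|\nabla z_v(x)\|\le\frac1{\rho_v},\quad\|\nabla^2z_v(x)\|\le\frac\sigma{\rho_v^2},\quad\|\nabla\Phi(x)\|\le\frac\sigma8,\quad\|\nabla^2\Phi(x)\|\le\frac12.\tag{8}$$

The proof is in Appendix B. The law of $\Phi$ is invariant under translations of $x$. A perturbation can thus move the minimizer of the convex part of the objective by a large amount without changing how $\Phi$ typically looks around it. The next section makes this precise.

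## 4 Properties of the Perturbed Problem

Fix a perturbation $p$ of size at most $\sigma$. Write $f_0=F-\Phi$, where $F(x)=2\sigma\|x\|^2+p_0(x)$. The function $F$ is deterministic and $3\sigma$-strongly convex, and its gradient is $5\sigma$-Lipschitz.

### 4.1 The response of the features to a force

Let $\mathcal C$ be the set of vectors $\beta\in\mathbb R^V$ that are supported on a branch and satisfy $0\le\beta_v\le\rho_v^2/64$. By Lemma 1, $\nabla h(z)\in\mathcal C$ for every $z$. For $\beta\in\mathcal C$, put

$$G_\beta(x)=F(x)-\sum_v\beta_vz_v(x).$$

Features of different heights use disjoint coordinates. Hence, on $\mathcal G$, the Hessian of the sum has norm at most $\sigma/32$. So $G_\beta$ is $2\sigma$-strongly convex and has a $6\sigma$-Lipschitz gradient. Let $X(\beta)$ be its minimizer.

**Proposition 1.** *There are an absolute constant $C_2$ and an event $\mathcal E\subset\mathcal G$, depending on $p$, with $\Pr(\mathcal G\setminus\mathcal E)\le\exp(C_2\ell^2-\tau^2/8)$, on which*

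$$z_v(X(\beta))\ge-1+8\beta_v/w_v\qquad\text{for all }\beta\in\mathcal C,\ v\in V.$$

The proof is in Appendix C. If $\beta_v=0$, then $X(\beta)$ does not depend on $g_v$, so $z_v$ is close to zero there and has a large gradient. This holds for all such $\beta$ at once, because $\mathcal C$ has a net of size $\exp(O(\ell^2))$. Convexity then shows that turning on $\beta_v$ raises $z_v$ proportionally.

### 4.2 The location of the $\eta$-KKT pairs

**Theorem 1.** *On $\mathcal G$, the perturbed problem is regular. On $\mathcal E$, it also has the following properties.*

1. *Every $x\in\mathbb R^d$ with $\|\nabla f_0(x)\|\le5\eta$ satisfies $z_\varnothing(x)>5$. So does the primal part of every $\eta$-KKT pair.*
2. *There is exactly one KKT pair, $(x^*,0)$. The point $x^*$ is the global minimizer and is strictly feasible, and $f_0$ is $2\sigma$-strongly convex on $\mathcal B_{2\sigma}(x^*)$.*

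The proof, in Appendix D, rests on the identity $\nabla f_0(x)=\nabla G_\beta(x)$ for $\beta=\nabla h(z(x))$. A nearly stationary point is therefore close to $X(\beta)$, and Proposition 1 supplies the hypothesis of Lemma 2.

## 5 Complexity Analysis

By Theorem 1, an algorithm must find a point where $z_\varnothing$ is large. The next result shows that this requires learning the $N$ features in turn.

**Proposition 2.** *Let $\tilde x$ be the primal output of an algorithm, and put $k=\lfloor\tau^2/4\rfloor$. Under the unconditioned Gaussian law of $(g_v)$, the probability that $z_\varnothing(\tilde x)\ge1$ is at most*

1. *$N^2Qe^{-\tau^2/2}$ for a derivative algorithm with at most $N-1$ iterations;*
2. *$N^2ke^{-\tau^2/8}$ for a zeroth-order algorithm with at most $Nk-1$ samples.*

The proof is in Appendix E. We can now state the main result.

**Theorem 2.** *Assume (5), and draw $\bar f_0$ from (7) conditionally on $\mathcal G$. Then $\bar f_0$ is $C^\infty$ and $\|\nabla^2\bar f_0\|\le1$. For every fixed perturbation of size at most $\sigma$, the perturbed problem is regular and the following hold.*

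1. *Both properties in Theorem 1 hold with probability at least $1-e^{-D/100}$.*
2. *A derivative algorithm with at most $K$ iterations returns an $\eta$-KKT pair with probability at most $Qe^{-D/100}$.*
3. *A zeroth-order algorithm with at most $KD/30$ samples returns an $\eta$-KKT pair with probability at most $e^{-D/100}$.*

The law of $\bar f_0$ does not depend on the perturbation. Averaging therefore gives lower bounds in the usual smoothed sense, with a fixed nominal problem and a random perturbation.

**Corollary 1.** *There are absolute constants $c,C',\eta_0>0$ with the following property. Consider either of these settings.*

1. *We have $\eta\le\eta_0$ and $d\ge C'\log^6(1/\eta)$, and $\mu$ is any distribution on perturbations of size at most $1/\log(1/\eta)$. The algorithm is either a zeroth-order algorithm with at most*
$$\frac{c\,d}{\eta^2\log^8(d/\eta)}\ \text{ samples},$$
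*or a derivative algorithm with $Q\le e^{\ell^2/2}$ and at most*
$$\frac{c}{\eta^2\log^4(1/\eta)}\ \text{ iterations}.$$
2. *We have $d\ge C'$ and $\eta=\exp(-cd^{1/4})$, and $\mu$ is any distribution on perturbations of size at most $1/C$. The algorithm reads all derivatives at no more than $\exp(cd^{1/4}/2)$ points.*

*Then there is a fixed $C^\infty$ nominal objective with $\|\nabla^2\bar f_0\|\le1$ for which the following holds with probability at least $1-\eta$, over $p\sim\mu$ and the randomness of the algorithm. The perturbed problem is regular, has a unique KKT pair, and the algorithm does not return an $\eta$-KKT pair.*

Theorem 2 and Corollary 1 are proved in Appendix F.

**Remark 2.** The bounds on $p_0(0)$ and $\nabla p_0(0)$ are used only to handle the constraint and to verify regularity. For the unconstrained task of finding $x$ with $\|\nabla f_0(x)\|\le\eta$, the same lower bounds hold for linear tilts of any size.

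Two elementary upper bounds show how little room is left. The first uses a classical feasible-direction method [19] with finite differences, close to the safe method of [20]. We include it only for comparison.

**Proposition 3.** *For $\eta\le1$, a deterministic zeroth-order algorithm finds an $\eta$-KKT pair of every regular problem in $O(1/\eta^2)$ iterations of $d+1$ samples. All its samples are feasible.*

**Proposition 4.** *Let $\eta\le1/2$, and let $\nabla\bar f_0$ be $1$-Lipschitz. Take $p_1=0$ and $p_0(x)=a^\top x$, with $a$ uniform on $[-\sigma/\sqrt d,\sigma/\sqrt d]^d$ and $\sigma\le1$. Suppose that $f_0$ has a stationary point in $\mathcal B_{1/2}(0)$ for every such $a$. Then an $\eta$-KKT pair can be found with $O((2d/\sigma)^d\log(d/\eta))$ gradient evaluations in expectation.*

Both are proved in Appendix G. Our nominal objectives satisfy the hypotheses of Proposition 4. For such problems and $\sigma=1/\log(1/\eta)$, a lower bound polynomial in $1/\eta$ therefore requires $d=\Omega(\log(1/\eta)/\log\log(1/\eta))$.

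**Discussion:** On $\mathcal E$, LICQ holds at every feasible point, the optimal multiplier is zero, and the only KKT point is a strict minimizer. These are the additional assumptions of [1, Theorem 4]. Take $\sigma=1/\log(1/\eta)$ and $d$ of order $\log^6(1/\eta)$. Then the dimension, the local condition number and the inverse radius of strong convexity are all polylogarithmic in $1/\eta$. Consequently, no bound that is polynomial in these quantities can have an exponent of $1/\eta$ below two, even after a random perturbation. This applies equally to Newton and interior point methods that access the functions through their derivatives. In this uniform sense, the factor $\eta^{-2}$ in [1] is caused neither by the missing derivatives nor by the analysis.

The result has three limits. First, the hard problem depends on $\eta$, so fast asymptotic convergence on a fixed problem is not excluded. Second, its third derivatives are not bounded uniformly in $\eta$, so we make no claim about classes with a fixed Lipschitz constant for the Hessians. Third, the constants are large, and the powers of the logarithms have not been optimized.

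## 6 Conclusions

For regular non-convex problems with Lipschitz gradients, in dimension at least $C'\log^6(1/\eta)$, safe zeroth-order optimization needs $d/\eta^2$ samples up to logarithmic factors, and this many suffice. No distribution of perturbations of size at most $1/\log(1/\eta)$, chosen independently of the nominal problem, changes this. Exact derivatives save only the factor $d$, up to logarithmic factors. It remains open to locate the dimension at which random perturbations stop helping, and to decide whether the loss $C\sigma$ in the exponent is necessary for constant $\sigma$.

## References

[1] B. Guo, Y. Jiang, G. Ferrari-Trecate and M. Kamgarpour, "Safe zeroth-order optimization using quadratic local approximations," arXiv:2303.16659.

[2] Y. Sui, A. Gotovos, J. Burdick and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[3] I. Usmanova, Y. As, M. Kamgarpour and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," arXiv:2207.10415.

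[4] I. Usmanova and K. Y. Levy, "Safe primal-dual optimization with a single smooth constraint," arXiv:2505.09349.

[5] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, 1979.

[6] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[7] O. Angel, S. Bubeck, Y. Peres and F. Wei, "Local max-cut in smoothed polynomial time," arXiv:1610.04807.

[8] D. Cifuentes and A. Moitra, "Polynomial time guarantees for the Burer–Monteiro method," arXiv:1912.01745.

[9] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282.

[10] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[11] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652.

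[12] Y. Peng, Z. Tang and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550.

[13] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[14] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," *COLT*, 2020.

[15] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *COLT*, 2023.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[17] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[18] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, 1989.

[19] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, 1960.

[20] B. Guo, Y. Wang, Y. Jiang, M. Kamgarpour and G. Ferrari-Trecate, "Safe zeroth-order optimization using linear programs," *IEEE CDC*, 2023.

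[21] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

# Appendix

We use the following standard facts. A standard normal variable exceeds $t\ge0$ with probability at most $e^{-t^2/2}$. For a standard Gaussian vector $\xi\in\mathbb R^k$, it follows from [21, Lemma 1] that

$$\Pr(\|\xi\|\ge\sqrt k+t)\le e^{-t^2/2},\qquad\Pr(\|\xi\|^2\le k-2\sqrt{kt})\le e^{-t}.\tag{9}$$

For $k=2$, we have $\Pr(\|\xi\|>t)=e^{-t^2/2}$.

## A Proofs of Lemmas 1 and 2

Induction on the height gives

$$0\le S_v\le E_v,\qquad0\le H_v\le U_v.$$

Indeed, a leaf has $S_v\le5w_0\le E_0$. A node of height $j\ge1$ has $S_v\le2U_{j-1}+5w_j=E_j$. In both cases, (3) gives $H_v\le5w_v+E_v=U_v$.

Define

$$\gamma_\varnothing=1,\qquad\gamma_{v0}=\gamma_v\chi_-(z_v),\qquad\gamma_{v1}=\gamma_v\chi_-(z_v)\chi_+(z_{v0}).$$

Thus $\gamma_v$ is the coefficient of $H_v$ in $h$. Put $\theta_v=1$ for a leaf and $\theta_v=\chi_+(z_{v0})\chi_+(z_{v1})$ otherwise.

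The variable $z_v$ occurs only in $H_v$ and in the factor $\chi_+(z_v)$ of the parent's formula (4). That factor multiplies a nonnegative quantity. The chain rule therefore gives, for some $Y_v\ge0$,

$$\partial_vh=\gamma_v\Big[w_vA'(z_v)-\chi_-'(z_v)(E_v-S_v)+\chi_-(z_v)\theta_vw_vA'(z_v+4)\Big]+\chi_+'(z_v)Y_v.\tag{10}$$

Since $\chi_-'\le0$, all four contributions are nonnegative.

**Proof of Lemma 1.** We have just shown that $\partial_vh\ge0$. Fix $z$ and define a path as follows. Put $\pi_J=\varnothing$. Given $v=\pi_j$ with $j\ge1$, distinguish two cases.

- If $z_{v0}<7/2$, then $\chi_+(z_{v0})$ vanishes near $z$. Put $\pi_{j-1}=v0$ and $R_j=\chi_-(z_v)$.
- If $z_{v0}\ge7/2$, then $\chi_-(z_{v0})$ vanishes near $z$, so $H_{v0}=w_{j-1}A(z_{v0})+E_{j-1}$ there. Put $\pi_{j-1}=v1$ and $R_j=\chi_-(z_v)\chi_+(z_{v0})$.

In both cases $H_{\pi_j}=P_j+R_jH_{\pi_{j-1}}$ near $z$, where $P_j$ depends only on $z_v,z_{v0},z_{v1}$. The function $P_j$ and its partial derivatives of order at most two are $O(U_j)$, with an absolute constant. The same bound holds for $P_0:=H_{\pi_0}$. Hence, near $z$,

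$$h=\sum_{j=0}^JP_j\prod_{s>j}R_s.$$

This expression involves only the branch of the path.

Each product $\prod_{s>j}R_s$ consists of factors $\chi_\pm$, with values in $[0,1]$, applied to distinct variables. So every first or second partial derivative of the $j$-th summand is $O(U_j)$. A variable of height $i$ occurs only in summands with $j\le i+1$. Since $2\le q\le4$, we have $\sum_{j\le i+1}U_j\le8U_i$. Both upper bounds follow. $\blacksquare$

**Proof of Point 1 of Lemma 2.** The set $Z=\{z:z_{v_s}<1\text{ for all }s\ge t\}$ is convex and contains $z$ and $z^{\le t}$. It suffices to show that $\partial_uh=0$ on $Z$ for each $u=v_s$ with $s>t$.

On $Z$ we have $A'(z_u)=\chi_\pm'(z_u)=0$. By (10), $\partial_uh$ is then a multiple of $\gamma_u\theta_u$. We also have $\chi_+(z_{v_{s-1}})=0$.

If $u$ is not a leaf, then $v_{s-1}=u1$, so $\theta_u=0$. If $u$ is a leaf, it is not the first one. Hence $u=v10\cdots0$ for some word $v$, with zero or more trailing zeros, and $v_{s-1}=v0$. Then $\gamma_u$ contains the factor $\chi_+(z_{v0})=0$.

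**Proof of Point 2 of Lemma 2.** The hypothesis gives $z_v\ge-2$ for every $v$, and $z_v\ge6$ whenever $\partial_vh\ge w_v$. We show by induction on the height that $\gamma_v=1$ implies $z_v>5$.

Suppose that $\gamma_v=1$ and $z_v\le5$. If $z_v\ge2$, then $A'(z_v)=1$, and (10) gives $\partial_vh\ge w_v$.

Otherwise $-2\le z_v<2$, so $\chi_-(z_v)=1$ and $A'(z_v+4)=1$. We claim that $\theta_v=1$. This is clear for a leaf. For any other node, $\gamma_{v0}=1$, so $z_{v0}>5$ by induction. Then $\gamma_{v1}=1$, so $z_{v1}>5$ as well, which proves the claim. Again (10) gives $\partial_vh\ge w_v$.

In both cases $z_v\ge6$, a contradiction. Since $\gamma_\varnothing=1$, the lemma follows. $\blacksquare$

## B Proof of Lemma 3

For $\kappa\le1/2$ we have $\log_2q\le1+2\kappa$, so $2/\log_2q\ge2-4\kappa\ge2-C\sigma$. The maximality of $J$ gives

$$N-1\ge2^J\ge\frac12\Big(\frac{2\sigma^2}{5\eta}\Big)^{2/\log_2q}\ge K.$$

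Also, $2^{J+1}\le2q^J\le\eta^{-2}$. This yields $N\le\eta^{-2}$ and $J+1\le3\ell$. Therefore $n\ge d/(6\ell)$, which gives the bounds on $\tau^2$. In particular, $n\ge\tau^2\ge C\ell^2/6$. The Gaussian tail bounds now give

$$\Pr(\mathcal G^c)\le N\big(e^{-n/6}+ne^{-8\ell}\big)\le\tfrac12.$$

For a node $v$ of height $j$ and $i\in I_j$,

$$\frac{\partial z_v}{\partial x^{(i)}}=\frac1{2\rho_j\sqrt n}\,g_{v,i}^\top\big(-\sin(\omega_jx^{(i)}),\ \cos(\omega_jx^{(i)})\big).\tag{11}$$

The other partial derivatives vanish. On $\mathcal G$, this gives $\|\nabla z_v\|\le1/\rho_j$. The Hessian of $z_v$ is diagonal, and its entries are bounded in absolute value by $4\sqrt\ell\,\omega_j/(2\rho_j\sqrt n)=\sigma/\rho_j^2$.

By Lemma 1,

$$\|\nabla\Phi\|\le\frac2{64}\sum_{j=0}^J\rho_j\le\frac\sigma{32(1-2^{-1/2})}\le\frac\sigma8.$$

Let $y$ be a unit vector, and let $y_j$ be the norm of its restriction to $I_j$. Then $|y^\top\nabla z_v|\le y_j/\rho_j$ for a node $v$ of height $j$. Lemma 1 and the chain rule give

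$$|y^\top\nabla^2\Phi\,y|\le\frac4{64}\sum_{i,j}q^{-|i-j|/2}y_iy_j+\frac\sigma{32}\le\frac6{16}+\frac\sigma{32}\le\frac12.$$

Here we used $y_iy_j\le(y_i^2+y_j^2)/2$ and $\sum_{s\in\mathbb Z}2^{-|s|/2}\le6$. $\blacksquare$

## C Proof of Proposition 1

**Step 1: a fixed point.** Call $x$ *typical for $v$* if $z_v(x)\ge-1/2$ and $\rho_v\|\nabla z_v(x)\|\ge0.3$.

For a fixed $x$, the variable $\tau z_v(x)$ is standard normal. By (11), $2\rho_v\sqrt n\,\|\nabla z_v(x)\|$ is the norm of a standard Gaussian vector in $\mathbb R^n$. By (9), $x$ fails to be typical with probability at most

$$e^{-\tau^2/8}+e^{-n/10}\le2e^{-\tau^2/8}.$$

**Step 2: a net.** Put $\delta=\sigma\rho_0^2/(2J+1)$. Let $\mathcal C_\delta$ consist of the vectors in $\mathcal C$ whose entries are integer multiples of $\delta$. By (6), $\sigma\rho_0^2\ge\eta^2$. Since $J\le3\ell$, there is an absolute constant $C_2$ such that

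$$2N|\mathcal C_\delta|\le2N\cdot2^J(1+1/\delta)^{2J+1}\le e^{C_2\ell^2}.$$

Let $\mathcal E$ be the event that $\mathcal G$ holds and that $X(\beta)$ is typical for $v$, for every $v\in V$ and every $\beta\in\mathcal C_\delta$ with $\beta_v=0$.

Fix such a pair $(v,\beta)$. Condition on values of $(g_u)_{u\ne v}$ that satisfy the bounds defining $\mathcal G$. They determine the strongly convex function $G_\beta$, and hence $X(\beta)$, while $g_v$ is still standard Gaussian. Step 1 and a union bound give the stated bound on $\Pr(\mathcal G\setminus\mathcal E)$.

**Step 3: all forces with $\beta_v=0$.** Assume $\mathcal E$, and let $\beta'\in\mathcal C$ have $\beta'_v=0$. Round its entries down to obtain $\hat\beta\in\mathcal C_\delta$, which also has $\hat\beta_v=0$. By (8),

$$\|\nabla G_{\beta'}(X(\hat\beta))\|\le\sum_u\frac{|\beta'_u-\hat\beta_u|}{\rho_u}\le\sigma\rho_0.$$

Strong convexity gives $\|X(\beta')-X(\hat\beta)\|\le\rho_0/2$. Using (8) again,

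$$z_v(X(\beta'))\ge-1,\qquad\rho_v\|\nabla z_v(X(\beta'))\|\ge0.3-\sigma/2\ge1/4.\tag{12}$$

**Step 4: turning on $\beta_v$.** Let $\beta\in\mathcal C$ have $\beta_v>0$, and let $\beta'$ be $\beta$ with this entry set to zero. Write $x=X(\beta)$ and $x'=X(\beta')$. Then $\nabla G_\beta(x')=-\beta_v\nabla z_v(x')$. Comparing $x$ with a gradient step from $x'$ of step size $1/(6\sigma)$ gives

$$G_\beta(x)\le G_\beta(x')-\frac{\beta_v^2\|\nabla z_v(x')\|^2}{12\sigma}.$$

On the other hand, $G_{\beta'}(x)\ge G_{\beta'}(x')$. Since $G_{\beta'}-G_\beta=\beta_vz_v$, subtracting the two inequalities yields

$$z_v(x)-z_v(x')\ge\frac{\beta_v\|\nabla z_v(x')\|^2}{12\sigma}\ge\frac{\beta_v}{192\,\sigma\rho_v^2}=\frac{8\beta_v}{w_v}.$$

Together with (12), this proves the proposition. $\blacksquare$

## D Proof of Theorem 1

**Regularity.** Assume $\mathcal G$, and note that $\sigma\le1/16$. Definition 2 gives

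$$\|\nabla p_i(x)\|\le\sigma(1+\|x\|),\qquad|p_i(x)|\le\sigma\big(1+\|x\|+\|x\|^2/2\big).$$

For $\|x\|\ge1/2$ and $e=x/\|x\|$, these bounds and (8) give

$$e^\top\nabla f_0(x)\ge3\sigma\|x\|-\tfrac98\sigma\ge\tfrac38\sigma,\qquad e^\top\nabla f_1(x)\ge(1-\sigma)\|x\|-\sigma\ge\tfrac14.\tag{13}$$

For $\|x\|\le1/2$, they give

$$f_1(x)\le-\tfrac14,\qquad\|\nabla f_1(x)\|\le1.\tag{14}$$

Assumptions 2 and 3 follow from (13) and (14).

On the sphere $\|x\|=2$ we have $f_1\ge3/2-5\sigma>0$, so (13) implies $\Omega\subset\mathcal B_2(0)$. On this ball, $\|\nabla f_0\|\le12\sigma$ and $\|\nabla f_1\|\le2+3\sigma$. The Lipschitz constants of the two gradients are at most $1/2+5\sigma$ and $1+\sigma$. This proves Assumption 1.

**Proof of Point 1.** Assume $\mathcal E$, and let $\|\nabla f_0(x)\|\le5\eta$. Put $\beta=\nabla h(z(x))\in\mathcal C$. Then $\nabla G_\beta(x)=\nabla f_0(x)$, which has norm at most $2\sigma\rho_0$ by (6). Strong convexity gives $\|x-X(\beta)\|\le\rho_0$. By (8) and Proposition 1,

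$$z_v(x)\ge z_v(X(\beta))-1\ge-2+8\beta_v/w_v\qquad\text{for all }v.$$

Point 2 of Lemma 2 now gives $z_\varnothing(x)>5$.

Let $(x,\lambda)$ be an $\eta$-KKT pair. Since $\eta<3\sigma/8$ and $\lambda\ge0$, (13) forces $\|x\|<1/2$. By (14), $\lambda\le4\eta$. Hence $\|\nabla f_0(x)\|\le5\eta$, and the previous paragraph applies.

**Proof of Point 2.** By (13), $f_0$ attains its minimum over $\mathbb R^d$ at a point $x^*$ with $\|x^*\|<1/2$. So $(x^*,0)$ is a KKT pair. By (13) and (14), every KKT pair has $\lambda=0$ and $\nabla f_0(x)=0$. It therefore has $z_\varnothing(x)>5$.

Let $\tilde A$ agree with $A$ on $[2,\infty)$ and have slope one on $(-\infty,2]$. This function is smooth and concave, with $0\le\tilde A'\le1$. Put

$$\tilde f(x)=F(x)-E_J-w_J\tilde A(z_\varnothing(x)).$$

The Hessian of the last term, including its minus sign, is

$$-w_J\tilde A'\,\nabla^2z_\varnothing-w_J\tilde A''\,\nabla z_\varnothing\nabla z_\varnothing^\top\succeq-\sigma\mathbf I_d,$$

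by (8) and $w_J\le\rho_J^2$. Thus $\tilde f$ is $2\sigma$-strongly convex on $\mathbb R^d$.

By (3), $f_0=\tilde f$ on $\{z_\varnothing\ge3\}$. Every KKT point is therefore a stationary point of $\tilde f$, which proves uniqueness. Finally, $z_\varnothing$ is $(1/\sigma)$-Lipschitz, so $\mathcal B_{2\sigma}(x^*)\subset\{z_\varnothing\ge3\}$. $\blacksquare$

## E Proof of Proposition 2

Fix the internal randomness of the algorithm. Since $F$ and $f_1$ are known, queries only provide information about $\Phi$. Count $\tilde x$ as one last query, and divide the queries into at most $N$ *stages*. A stage is one iteration in Case 1, and a group of at most $k$ consecutive samples in Case 2.

Put $\Phi_t(x)=h(z(x)^{\le t})$. This function depends only on $g_{v_1},\dots,g_{v_t}$. In an *auxiliary run*, answer the queries of stage $t$ with $\Phi_t$ in place of $\Phi$. Call this run *clean* if, for every $t$, each query $x$ of stage $t$ satisfies

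$$z_{v_s}(x)<1\qquad\text{for all }s\ge t.\tag{15}$$

Condition (15) is open in $x$. By Point 1 of Lemma 2, it implies that $\Phi=\Phi_t$ near $x$. By induction on the queries, a clean auxiliary run coincides with the true run, and then $z_\varnothing(\tilde x)<1$. It remains to bound the probability that the auxiliary run is not clean.

**Case 1.** The queries of stage $t$ are determined by $g_{v_1},\dots,g_{v_{t-1}}$. For such a query and $s\ge t$, the variable $\tau z_{v_s}(x)$ is standard normal. So each of the at most $N^2Q$ inequalities in (15) fails with probability at most $e^{-\tau^2/2}$.

**Case 2.** Fix a pair $(t,s)$ with $s\ge t$. If $s>t$, the queries of stage $t$ are independent of $g_{v_s}$. Thus one of them violates the $s$-th inequality with probability at most $ke^{-\tau^2/2}$.

Now let $s=t$. Write $g=g_{v_t}$ and $\varphi=\varphi_{v_t}$, and condition on all the other Gaussian vectors. Let $x_1,\dots,x_k$ be the queries of stage $t$, padded if necessary. The earlier stages do not involve $g$, and the answer at $x_i$ depends on $g$ only through $g^\top\varphi(x_i)$.

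Apply the Gram–Schmidt process to $\varphi(x_1),\dots,\varphi(x_k)$. When a vector lies in the span already built, add a new orthonormal vector by a fixed rule. This is possible because $k\le2n$. We obtain orthonormal vectors $u_1,\dots,u_k$ such that:

- $\varphi(x_i)$ lies in the span of $u_1,\dots,u_i$;
- $u_i$ is determined by $g^\top u_1,\dots,g^\top u_{i-1}$.

Given these first $i-1$ inner products, the projection of $g$ onto the orthogonal complement of $u_1,\dots,u_{i-1}$ is still standard Gaussian, by induction on $i$. So $\xi=(g^\top u_i)_{i\le k}$ is a standard Gaussian vector in $\mathbb R^k$.

Each $\varphi(x_i)$ is a unit vector, so $\max_ig^\top\varphi(x_i)\le\|\xi\|$. Since $\sqrt k\le\tau/2$, (9) gives $\Pr(\|\xi\|\ge\tau)\le e^{-\tau^2/8}$. A union bound over the pairs $(t,s)$ finishes the proof. $\blacksquare$

## F Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By (8), $\|\nabla^2\bar f_0\|\le1/2+4\sigma\le1$. Regularity is part of Theorem 1. By Lemma 3, every event $\mathcal A$ satisfies $\Pr(\mathcal A\mid\mathcal G)\le2\Pr(\mathcal A\cap\mathcal G)$.

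Proposition 1 and $\tau^2\ge D/6$ give

$$\Pr(\mathcal E^c\mid\mathcal G)\le2\exp(C_2\ell^2-D/48).$$

On $\mathcal E$, an algorithm can succeed only if $z_\varnothing(\tilde x)>5$.

We have $K\le N-1$ and $k\ge D/24-1\ge D/30$, so $KD/30\le Nk-1$. Thus Proposition 2 applies to the algorithms in Points 2 and 3. Also, $N^2k\le\eta^{-4}d\le e^{4\ell}$. Each of the three probabilities to be bounded is therefore at most

$$2Q\big(e^{C_2\ell^2}+e^{4\ell}\big)e^{-D/48},$$

where we take $Q=1$ for Points 1 and 3. By (5), $D\ge C\ell^2$. The constant $C_2$ does not depend on $C$, so for large $C$ this expression is at most $Qe^{-D/100}$. $\blacksquare$

**Proof of Corollary 1.** In the first setting, take $\sigma=1/\log(1/\eta)$. For small $\eta_0$ and large $C'$, we have $\sigma\le1/C$, $\eta\le\sigma^2/5$ and $d\ge C\ell^6$. So (5) holds. Since $(\sigma^2/\eta)^{-C\sigma}\ge\eta^{C\sigma}=e^{-C}$,

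$$K\ge\frac{e^{-C}}{13\,\eta^2\log^4(1/\eta)},\qquad KD\ge\frac{e^{-C}d}{13\,\eta^2\ell^8}.$$

In the second setting, take $\sigma=1/C$ and $Q=1$. Choose $c$ small and then $C'$ large. Since $\ell=\log d+cd^{1/4}$, condition (5) holds, and $K\ge\sigma^2/(13\eta)\ge\eta^{-1/2}$.

In both settings, the algorithm is within the budget of Theorem 2. For each fixed $p$, the probability that the algorithm succeeds or that the KKT pair is not unique is at most

$$(Q+1)e^{-D/100}\le2e^{-\ell^2/2}\le\eta.$$

Average over $p\sim\mu$ and exchange the order of integration. Some fixed $\bar f_0$, arising from a point of $\mathcal G$, then satisfies the same bound. $\blacksquare$

## G Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Put $\epsilon=\eta/32$ and start at $x=0$. We maintain $\max_{i\ge1}f_i(x)\le-\epsilon$. By Assumption 1, no constraint can reach zero along a segment of length less than $\epsilon/3$ that starts at $x$. All points of such a segment are feasible.

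Forward differences with step $\epsilon/(6\sqrt d)$ use $d+1$ feasible samples. They give vectors $a_i$ with $\|a_i-\nabla f_i(x)\|\le\epsilon/4$. Let

$$\mathcal I=\{0\}\cup\{i\ge1:f_i(x)>-2\epsilon\},$$

and let $a=\sum_{i\in\mathcal I}t_ia_i$ be the convex combination of least norm. Then $a_i^\top a\ge\|a\|^2$ for all $i\in\mathcal I$.

If $\|a\|\ge\epsilon$, move by $\epsilon/4$ in the direction $-a/\|a\|$. Each $f_i$ with $i\in\mathcal I$ decreases by at least

$$\frac{3\epsilon}4\cdot\frac\epsilon4-\frac32\Big(\frac\epsilon4\Big)^2=\frac{3\epsilon^2}{32}.$$

Every other constraint increases by at most $3\epsilon/4$, so the invariant is preserved. The objective can decrease by at most $6$ in total. Hence there are at most $64/\epsilon^2$ moves.

If $\|a\|<\epsilon$, stop. Then $\|\sum_it_i\nabla f_i(x)\|\le5\epsilon/4$. Assumption 3 gives $(1-t_0)/4\le5\epsilon/4+3t_0$, so $t_0\ge1/16$. Put $\lambda^{(i)}=t_i/t_0$ for $i\in\mathcal I\setminus\{0\}$, and $\lambda^{(i)}=0$ otherwise. The two residuals in Definition 1 are at most $20\epsilon$ and $32\epsilon$. $\blacksquare$

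**Proof of Proposition 4.** At level $s$, divide $[-1/2,1/2]^d$ into $2^{sd}$ cubes of side $2^{-s}$. In each cube that meets $\mathcal B_{1/2}(0)$, fix a point $y$ of the intersection. Say that the cube *passes* if $\|\nabla f_0(y)\|\le\sqrt d\,2^{-s}$. Start at level zero, and test only the children of cubes that have passed.

The cubes containing the stationary point pass at every level. So at level $\lceil\log_2(\sqrt d/\eta)\rceil$ we find an $\eta$-KKT pair $(y,0)$.

A given cube passes only if $a$ lies within $\sqrt d\,2^{-s}$ of $-\nabla\bar f_0(y)$. This has probability at most $(d\,2^{-s}/\sigma)^d$. Thus at most $(d/\sigma)^d$ cubes pass per level in expectation, and each has $2^d$ children. Summing over the levels proves the claim. $\blacksquare$
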